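# Nearly Tight Bounds for Traceable Dynamic Programs Approximating Restricted Shortest Paths in Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Restricted Shortest Path (RSP) problem asks for a cheapest path that respects a resource bound. On planar graphs with $n$ vertices, Holzmüller's scheme finds a $(1+\varepsilon)$-approximation with a dynamic program of size $O(n^2/\varepsilon)$. We determine how far such a program can be shortened.

We consider $(\min,+)$ programs that may depend arbitrarily on the graph and the costs, but not on the resource values, and that may have cyclic dependencies. We require them to be *traceable*, which holds whenever tracing back through the table always gives a walk from the start to the target. For $1/\varepsilon=n^{\Theta(1)}$, the worst-case size needed to approximate a single cost budget on planar graphs is
$$\min\{n^2/\varepsilon,\ n^{3/2}/\varepsilon^2\}$$
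up to polylogarithmic factors. In this model and range, the known bound is therefore nearly optimal for $\varepsilon\le n^{-1/2}$, and it can be improved by a factor of about $\varepsilon\sqrt n$ otherwise. The lower bound needs no complexity assumption and also holds for undirected planar graphs with positive integer resource values. It does not apply to algorithms outside the model.

## 1 Introduction

The classical approximation schemes for RSP round the edge costs and then fill a table. Rounding errors add up along a path, so the table has about $n/\varepsilon$ rows, although the answer is only needed to one part in $1/\varepsilon$. We ask how much of this overhead a dynamic program can avoid when the graph is planar.

**Definition 1.** Let $G=(V,E)$ be a directed or undirected graph with $n$ vertices, $m$ edges, distinct vertices $s,t$, and nonnegative costs $c(e)$ and resource values $r(e)$. For $C\ge0$, let $\mathrm{opt}_C(r)$ be the least resource consumption of an $s$–$t$ path of cost at most $C$. Given a bound $R$, the RSP problem asks for the least $C$ with $\mathrm{opt}_C(r)\le R$, which we call $C_{\rm opt}$. A $(1+\varepsilon)$-approximation is an $s$–$t$ path with resource consumption at most $R$ and cost at most $(1+\varepsilon)C_{\rm opt}$.

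Graphs are simple unless stated otherwise. We assume $0<\varepsilon\le1$ and take logarithms to base 2. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log(n/\varepsilon)$.

### 1.1 Related Work

Hassin's scaling scheme [5] was accelerated by Lorenz and Raz [14], by Ergun et al. [4] for acyclic graphs, and by Xue et al. [16]. Holzmüller [7] reached $O(mn/\varepsilon)$ on further classes, including planar graphs and undirected graphs with positive integer resource values. On these classes, the search for a scaling factor is no longer the bottleneck, and only the size of the final table remains.

Faster algorithms are known if both criteria may be relaxed. Ashvinkumar, Bernstein and Karczmarz [3] went below $mn$ time, and Ashvinkumar [2] obtained near-linear time for fixed $\varepsilon$. The latter algorithm takes weighted averages of table entries and lies outside our model.

Abboud et al. [1] showed that, under the Strong Exponential Time Hypothesis, the exact pseudopolynomial algorithm is essentially optimal on sparse graphs. For approximation schemes, this gives a lower bound of about $n/\varepsilon$. It holds for all algorithms, but it does not account for the factor $n$ lost in rounding.

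Our model extends tropical circuits by allowing cycles. Lower bounds for such circuits were proved by Jerrum and Snir [8], whose device of exchanging subtrees of derivations we use. Jukna and Seiwert [9] studied approximating circuits, and Kluk and Nederlof [10] studied graphs of bounded pathwidth. Wang [15] showed that rounding errors must accumulate in branching programs for approximate counting. Section 3.3 concerns a related effect in programs with no fixed reading order.

Our upper bound combines nested dissection [12] with standard geometric rounding. Nested dissection is optimal among elimination orders on grids [6]. That result does not transfer to cyclic programs, which compute ordinary planar shortest paths with $O(n)$ rules.

### 1.2 Contribution

We study programs whose output lies between $\mathrm{opt}_{(1+\varepsilon)C}(r)$ and $\mathrm{opt}_C(r)$ for one budget $C$, and call them *tests*. The final table of a scaling scheme contains a traceable test. Table 1 gives the worst-case size of such tests.

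*Table 1: Size of traceable tests on planar graphs, for any constant $\gamma>2$.*

| Accuracy | Scaling scheme [7] | Upper bound | Lower bound |
|---|---|---|---|
| $n^{-\gamma}\le\varepsilon\le n^{-1/2}$ | $O(n^2/\varepsilon)$ | $O(n^2/\varepsilon)$ | $\tilde\Omega(n^2/\varepsilon)$ |
| $n^{-1/2}\le\varepsilon\le n^{-1/\gamma}$ | $O(n^2/\varepsilon)$ | $\tilde O(n^{3/2}/\varepsilon^2)$ | $\tilde\Omega(n^{3/2}/\varepsilon^2)$ |

The main result is the lower bound, Theorem 16. It allows arbitrary rounding, arbitrary orders of combining subpaths, and table entries that stand for many disconnected subpaths.

Section 2 defines the model and proves the upper bounds. Section 3 proves the lower bound.

## 2 Dynamic Programs

### 2.1 The Model

**Definition 2.** A *program* $\Pi$ has finitely many *states*, one of which is the output. A *symbol* is a state or an edge of $G$. A *rule* has the form $X\to\alpha$, where $X$ is a state and $\alpha$ is a list of at most two symbols. The size $|\Pi|$ is the number of rules.

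A *derivation* is a finite tree obtained from the output state by applying rules until no unexpanded state remains. Its *yield* is the multiset of edges at its leaves. We write $\Pi(r)$ for the least total resource consumption of a yield.

Thus a state is a table entry, and its value is the minimum over its rules of the sum of the right-hand side. States may depend on each other cyclically, as they do in the rows with zero-cost edges in [7, 16]. Such systems can be evaluated by Knuth's generalization of Dijkstra's algorithm [11]. We charge nothing for constructing the program or for finding an evaluation order.

**Definition 3.** For $C>0$, a program is a *$(C,\varepsilon)$-test* if
$$\mathrm{opt}_{(1+\varepsilon)C}(r)\le\Pi(r)\le\mathrm{opt}_C(r)$$
for all positive integer resource functions $r$. It is *traceable* if, in every yield, the vertices of odd degree are exactly $s$ and $t$. Degrees count multiplicities and ignore directions.

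**Remark 4.** A program whose yields are $s$–$t$ walks is traceable. Traceability also follows from a semantic condition. Suppose that $G$ is directed and has an $s$–$t$ path of cost at most $C$, and that the test remains correct for all real $r$ without negative cycles. For $r(u,v)=\phi(v)-\phi(u)$, every yield then has value at least $\phi(t)-\phi(s)$. This holds for both $\phi$ and $-\phi$, so every yield is a unit $s$–$t$ flow.

### 2.2 Upper Bounds

The first bound restates the scaling argument of [5, 14].

**Lemma 5.** Every instance has a traceable $(C,\varepsilon)$-test of size $O(mn/\varepsilon)$.

*Proof.* Let $S=\varepsilon C/n$ and $c'(e)=\lfloor c(e)/S\rfloor+1$. Use states $(v,i)$ for $0\le i\le i^*=\lfloor C/S\rfloor+n$. Give each $(s,i)$ an empty rule, and add $(v,i)\to(u,i-c'(e))\,e$ for every edge $e$ from $u$ to $v$ with $c'(e)\le i$. The yields of the output $(t,i^*)$ are walks of cost at most $Si^*\le(1+\varepsilon)C$. They include all $s$–$t$ paths of cost at most $C$. ∎

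**Theorem 6.** Every planar instance has a traceable $(C,\varepsilon)$-test of size $\tilde O(n^{3/2}/\varepsilon^2)$.

*Proof.* We may assume that $G$ is connected when directions are ignored. Replace each vertex by a path of auxiliary edges, usable in both directions at cost zero. This gives a planar graph with $n'=O(n)$ vertices and maximum degree 3. In rules, an auxiliary edge is written as the empty list.

By [13], every connected vertex set $U$ has a nonempty separator $S_U$ of size $O(\sqrt{|U|})$ that leaves components of at most $2|U|/3$ vertices. Apply this recursively, adding $s$ and $t$ to the first separator. The set $T_U$ of outside neighbours of $U$ lies in the separators of its ancestors, so $|T_U|=O(\sqrt n)$. Call a triple $(u,v,w)$ *allowed* if $v\in S_U$ and $u,w\in S_U\cup T_U$ for some $U$.

For $z$ a power of $3/2$, the sets with $z\le|U|<3z/2$ are disjoint. Their separators, together with those of all larger sets, contain $O(n/\sqrt z)$ vertices. By the degree bound, their sets $T_U$ also have total size $O(n/\sqrt z)$. They therefore contribute $O(\sqrt z\cdot\sqrt n\cdot n/\sqrt z)$ allowed triples, and there are $O(n^{3/2}\log n)$ in all.

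Take any $s$–$t$ path and go through the recursion levels, deepest first. Delete the inner path vertices belonging to separators of the current level in $O(\log n)$ rounds, each of which removes every other such vertex. Each deletion joins two subpaths. It uses an allowed triple, because the path can leave $U$ only through a vertex of $T_U$, which has not yet been deleted. So the path is assembled by a binary tree with at most $H=O(\log^2n)$ levels.

Let $\beta=\varepsilon/(4H)$, and consider the values $c_i=(1+\beta)^i\varepsilon C/(4n')$, $i\ge0$, up to $2C$. There are $\tilde O(1/\varepsilon)$ of them. For each edge $e$ from $u$ to $v$, add $(u,v,i)\to e$ for the least $i$ with $c_i\ge c(e)$. For each allowed triple and all $i_1,i_2$, add
$$(u,w,i)\to(u,v,i_1)\,(v,w,i_2)$$
for the least $i$ with $c_i\ge c_{i_1}+c_{i_2}$. Omit a rule if no such $i$ exists. The output has a rule leading to each $(s,t,i)$ with $c_i\le(1+\varepsilon)C$.

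Every yield is a walk of cost at most $(1+\varepsilon)C$. A path of cost at most $C$ is obtained from a state with $c_i\le(1+\beta)^H(1+\varepsilon/4)C\le(1+\varepsilon)C$. ∎

This program is acyclic. If the $c_i$ range from $\varepsilon L/(4n')$ to $2nL$, where $L\le C_{\rm opt}\le nL$ is the initial estimate of [14], it also gives a $(1+\varepsilon)$-approximation in time $\tilde O(n^{3/2}/\varepsilon^2)$.

## 3 The Lower Bound

The hard paths wind about $\sqrt n$ times around a cylinder, with a random shape and random costs. We show that a test needs many rules of certain kinds to handle the costs for one shape, and that each such rule serves only a small fraction of the shapes.

### 3.1 Construction

Fix a constant $\gamma\ge1$. Let $N,B,K$ be powers of two with
$$\log^5N\le B<2\log^5N,\qquad B^8\le K\le N^{3\gamma}.$$
We take $N$ sufficiently large in terms of $\gamma$. Until Section 3.4, let $\varepsilon=1/K$. Put
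$$J=2\log N+1,\quad q=\lceil\log(JK)\rceil,\quad h=q+6,\quad P=hN,\quad M=PN,$$
$$b=20h\log(N^4K),\qquad k=\log^2N.$$
Each of $bhJ$, $k$ and $\log^3M$ is $o(B)$. We write $\|z\|$ for the distance from $z$ to the nearest multiple of $P$.

**The graph.** A vertex $(\theta,y)$ has an *angle* $\theta\in\mathbb Z_P$ and an integer *height* $y$ with $|y|\le20N$. Write $\theta=hx+o$ with $0\le o<h$, and call $x\in\mathbb Z_N$ the *column*.

- If $o<q$, only even heights occur. Two parallel edges, of costs $0$ and $2^{-o-1}$, lead from $(\theta,y)$ to $(\theta+1,y)$.
- If $o\ge q$, only heights $y\equiv o-q\pmod 2$ occur. Edges of cost $0$ lead to $(\theta+1,y\pm1)$, where these vertices exist.

The graph is drawn on a cylinder without crossings, so it is planar. It has $O(hN^2)$ vertices and edges. Let $s=(0,0)$ and $t=(0,16N)$. Everything below holds whether or not the edges are directed. We remove the parallel edges at the end.

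**Random spirals.** For $0\le j<\log N$ and each multiple $p\in\mathbb Z_N$ of $2^j$, choose $\zeta_{j,p}\in[0,1]$ independently and uniformly. Using circular distance on $\mathbb Z_N$, set
$$f(x)=\Big\lfloor\frac1{\log N}\sum_{j,p}\zeta_{j,p}\max\{0,\,2^j-\mathrm{dist}(x,p)\}\Big\rfloor .$$
For each $j$, the sum over $p$ is a linear interpolation with slopes in $[-1,1]$. Hence $|f(x+1)-f(x)|\le1$.

Choose independent uniform bits $\omega_i$ for $0<i<N^2$, let $\omega_0=\omega_{N^2}=0$, and put
$$y_i=\lfloor8i/N\rfloor+f(i\bmod N)-f(0)+\omega_i .$$
Then $\Delta_i=y_{i+1}-y_i$ lies in $[-3,3]$. For $0\le i<N^2$, *step* $i$ starts at $(hi\bmod P,\,2y_i)$. It passes $q$ pairs of parallel edges, goes up $3+\Delta_i$ times, and then goes down $3-\Delta_i$ times. The *spiral* $\Gamma$ is the concatenation of all steps, with both edges of each parallel pair retained.

The heights in step $i$ lie in $2(y_i-\omega_i)+[-6,8]$, and this interval rises by 16 with every turn. So $\Gamma$ is a simple $s$–$t$ path with some edges doubled. We call its $M$ consecutive vertex pairs *slots* and number them in order. One turn has $P$ slots.

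**Lemma 7.** Let $v_1,\dots,v_4$ be vertices with angles $\theta_1,\dots,\theta_4$, and let $z\ge P$. Suppose that $\|\theta_1-\theta_2\|\ge u>0$, and that $\|\theta_4-\theta_i\|\ge u'>0$ for $i=1,2,3$. Consider the event that all four vertices lie on $\Gamma$, with $v_1,v_2$ at most $P$ slots apart and $v_3,v_4$ at most $z$ slots apart. Its probability is at most $B^2z/(Puu')$.

*Proof.* Let $x_i$ be the column of $v_i$. The condition on $v_3,v_4$ confines $f(x_4)-f(x_3)$ to an interval of length $O(z/P)$ that is determined by their heights. Likewise, the condition on $v_1,v_2$ confines $f(x_2)-f(x_1)$ to an interval of length $O(1)$.

Suppose $u'\ge B$. The distance $d$ from $x_4$ to the nearest of the other three columns is at least $u'/(2h)\ge2$. Choose $j$ with $2^{j+1}\le d<2^{j+2}$, and let $p$ be a multiple of $2^j$ nearest to $x_4$. The variable $\zeta_{j,p}$ does not affect $f$ at $x_1,x_2,x_3$. At $x_4$, its coefficient is at least $u'/(16h\log N)$. Given all other variables, the constraint on $f(x_4)-f(x_3)$ thus holds with probability at most $Bz/(Pu')$. For $u'<B$, this bound is trivial.

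By the same argument, the constraint on $f(x_2)-f(x_1)$ holds with probability at most $B/u$. ∎

**Random costs.** For $0\le j<J$, divide the steps into consecutive *blocks* of $2^j$ steps. Give every block an independent uniform value in $\{0,\dots,K-1\}$, and let $\xi$ denote all these values. The path $\pi(\Gamma,\xi)$ follows $\Gamma$. In each step, it chooses the parallel edges whose total cost is $2^{-q}$ times the sum of the values of the blocks containing that step. This is possible by binary expansion.

For a set $D$ of slots, let $c_\xi(D)$ be the cost of this path within $D$. Each slot costs at most 1. The total cost does not depend on $\Gamma$ and takes at most $N^22^q$ values. We fix as our budget a positive value $C\le M$ that is taken with probability $N^{-O(1)}$.

**Lemma 8.** Let $D_1,D_2,\dots$ be disjoint sets of slots, each a union of at most $b$ intervals, with $|D_i|\ge u_i\ge B$. Let $w_i\ge\varepsilon u_i$. The probability that every $c_\xi(D_i)$ lies in a prescribed interval of length at most $20w_i$ is at most $\prod_i Bw_i/u_i$.

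*Proof.* The set $D_i$ contains at least $u_i/(2bh)$ consecutive full steps, and hence a block of at least $u_i/(8bh)$ steps. Select one such block for each $i$, and fix the values of all other blocks. The value of the $i$th selected block changes $c_\xi(D_i)$ in increments of at least $u_i/(16bhJK)$, and it affects none of the other sets. The conditions are now independent, and the $i$th has probability at most $320\,bhJw_i/u_i+1/K\le Bw_i/u_i$. ∎

### 3.2 Live Rules

Fix a traceable $(C,\varepsilon)$-test $\Pi$. We may assume that $|\Pi|\le N^4K$, since otherwise the desired bound holds, and that every state occurs in some derivation.

Exchanging two subtrees with the same root symbol $X$ gives another derivation. By traceability, all subtrees with root $X$ therefore have the same set $\partial X$ of odd-degree vertices. This set does not depend on any spiral.

A *$\Gamma$-derivation* is a derivation whose yield consists of exactly one edge from each slot of $\Gamma$. A symbol or rule is *live* for $\Gamma$ if it occurs in a $\Gamma$-derivation. For a live symbol $X$, let $\mu(X)$ be the largest cost yielded by a subtree with root $X$ in a $\Gamma$-derivation.

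**Lemma 9.** Fix $\Gamma$.

1. Every $s$–$t$ path in $\Gamma$ of cost at most $C$ is a yield. Every $\Gamma$-derivation yields a path of cost at most $(1+\varepsilon)C$.
2. In $\Gamma$-derivations, all subtrees with root $X$ occupy the same set $I(X)$ of slots. The endpoints of its maximal intervals form $\partial X$.
3. For a live rule $X\to\alpha$, the sets $I(Y)$ with $Y\in\alpha$ partition $I(X)$, and $\mu(X)\ge\sum_{Y\in\alpha}\mu(Y)$.

*Proof.* For an $s$–$t$ path $\pi$, let $r$ be $1$ on $\pi$ and $|\pi|+1$ elsewhere. If $\pi$ costs at most $C$, some yield has resource consumption at most $|\pi|$. This yield uses only edges of $\pi$, each an odd number of times by traceability, so it equals $\pi$. Conversely, if $\pi$ is a yield, then $\mathrm{opt}_{(1+\varepsilon)C}(r)\le|\pi|$, and only $\pi$ can attain this. This proves (1).

A set of slots of a path is determined by its odd-degree vertices, which gives (2). It follows that exchanging subtrees with equal roots turns $\Gamma$-derivations into $\Gamma$-derivations. Substituting a most expensive subtree for each symbol of $\alpha$ gives (3). ∎

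We call the maximal intervals of $I(X)$ *fragments*, and $|I(X)|$ the *size* of $X$. A spiral is *tame* if $|\partial X|\le b$ for all its live symbols. In that case, each $I(X)$ and each difference of two nested such sets has at most $b$ maximal intervals.

**Lemma 10.** The spiral is tame with probability at least $1/2$.

*Proof.* Fix $f$ and a state $X$ with $|\partial X|>b$. If $X$ is live, then $\partial X$ lies on $\Gamma$. Count each step as having $h$ vertices, omitting its last. The angle and height of a vertex determine the only step $i$ to which it could belong. For $0<i<N^2-1$, it does so with probability at most $3/4$, since changing $(\omega_i,\omega_{i+1})$ from $(0,0)$ to $(1,1)$ raises the whole step by 2.

If $\partial X$ can lie on $\Gamma$ at all, it involves at least $b/h$ steps. At least $b/(2h)-1\ge9\log(N^4K)$ of these are pairwise nonconsecutive and are neither first nor last. They depend on disjoint bits, so $X$ is live with probability at most $(N^4K)^{-3}$. A union bound over the states completes the proof. ∎

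For a live symbol $X$, define its *slack* by
$$\mathrm{sl}(X)=\mu(X)-c_\xi(I(X)).$$
Suppose that $\pi(\Gamma,\xi)$ costs exactly $C$, and consider a derivation of it. By Lemma 9, the slack of each node is nonnegative and at least the sum of the slacks of its children. Call nodes *unrelated* if none is an ancestor of another. Then
$$\text{the slacks of unrelated nodes sum to at most }\varepsilon C\le\varepsilon M.\tag{1}$$

**Definition 11.** Fix $\Gamma$ and consider a live rule $X\to YZ$, named so that $\ell=|I(Y)|\ge a=|I(Z)|\ge1$. Ties are broken in a fixed way. We call $Y$ *heavy*, $Z$ *light*, and $a$ the *weight* of the rule. Let $\psi(X)$ be the number of residues modulo $P$ in $I(X)$.

- The rule is *skew* if $\|\ell\|\ge\max\{P/B^{10},\,B^6a\}$. Its *class* is the pair $(A,\Lambda)$ of powers of two with $A\le a<2A$ and $\Lambda\le\ell<2\Lambda$.
- The rule is *spread* if $|I(X)|\le P/4$ and $\psi(X)-\psi(Y)\ge P/B^{17}$.

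We use the same terms for nodes of a derivation at which the rule is applied. The next two lemmas show that a fixed rule is rarely of either kind, and that such rules cannot be avoided.

**Lemma 12.** Fix a rule. The probability that $\Gamma$ is tame and the rule is live and skew of class $(A,\Lambda)$ is at most $B^{O(1)}\Lambda/(AP^2)$. The probability that $\Gamma$ is tame and the rule is live and spread is at most $B^{O(1)}/P^2$.

*Proof.* In each case we find four vertices of $\partial Y\cup\partial Z$ to which Lemma 7 applies. There are at most $(2b)^4$ choices for them, so a union bound suffices.

Suppose the rule is skew. Let $v_1,v_2$ be the ends of a longest fragment of $Z$. Their angular distance lies between $A/b$ and $a$. By the triangle inequality for $\|\cdot\|$, the ends of some fragment of $Y$ have angular distance $d\ge\|\ell\|/b\ge2a$. One of these ends has angular distance at least $d/4\ge P/B^{11}$ from both $v_1$ and $v_2$. Call it $v_4$, and call the other $v_3$. Apply Lemma 7 with $u=A/b$, $u'=P/B^{11}$ and $z=2B^{10}\Lambda\ge\max\{P,\ell\}$.

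Suppose the rule is spread, and put $u=P/B^{18}$. Some fragment $F$ of $Z$ has at least $4u$ residues that do not occur in $I(Y)$. Let $F'$ be a longest fragment of $Y$. Since $\ell\ge a\ge P/B^{17}$, both fragments have lengths in $[4u,P/4]$.

One of their four ends has angular distance at least $u$ from the other three. Otherwise, the two ends of $F$ would be within angle $u$ of different ends of $F'$. If start matches start and end matches end, fewer than $4u$ residues of $F$ are missing from $F'$. If each start matches the other end, then $\|\,|F|+|F'|\,\|\le2u$. Both are impossible. So Lemma 7 applies with $u'=u$ and $z=P$. ∎

**Lemma 13.** Let $\Gamma$ be tame and let $\pi(\Gamma,\xi)$ cost exactly $C$. Every derivation of this path has

- (a) skew nodes of total weight at least $M/B^2$, or
- (b) $N$ unrelated spread nodes, each of slack at most $\varepsilon P$.

*Proof.* Assume that (a) fails, and ignore nodes of size zero. A *piece* is a maximal subtree of size at most $2P/B^3$. The pieces partition the slots. Call a piece *small* if its size is at most $P/B^9$.

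A small piece is a light child, and its sibling has size $\ell\ge P/B^3$. Its parent is therefore skew unless $\ell$ is within $P/B^3$ of a positive multiple of $P$.

To bound these exceptions, decompose the tree into heavy paths, which always continue to the heavy or only child. Along one heavy path, the intervals $[\ell,\ell+a)$ are disjoint. So each multiple of $P$ accounts for small pieces of total size at most $3P/B^3$ on this path. If the top of the path has size $z$, at most $2z/P$ multiples are relevant. The sizes of all tops sum to at most $M(1+\log M)$. The exceptions thus cover at most $M/B^2$ slots, and all small pieces cover at most $2M/B^2$.

Also discard a piece of size $z$ if the skew nodes in it have total weight more than $z/B$, or if its slack exceeds $\varepsilon Bz$. Each condition discards at most $M/B$ slots, by our assumption and by (1). The remaining pieces cover at least $M/2$ slots, so there are at least $N$ of them. All their nodes have slack at most $\varepsilon P$. It remains to find a spread node in each.

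Take a remaining piece of size $z$. At its root, $\psi\ge z/b$. Follow the heavy path downwards as long as the next node has size at least $P/B^{10}$. At the last node, $\psi<2P/B^{10}<2z/B$. Each move lowers $\psi$ by at most the weight of the node it leaves, and not at all at a node with only one child. Skew nodes account for a decrease of at most $z/B$. The other nodes with two children therefore account for at least $z/b-3z/B\ge z/B$.

Each of these nodes has weight $a>\ell/B^6\ge P/B^{16}$, so there are at most $zB^{16}/P$ of them. One of them lowers $\psi$ by at least $P/B^{17}$ and is spread. ∎

### 3.3 Counting Rules for One Spiral

A derivation may depend on all of $\xi$. To handle this, we count tuples of rules that fit $\xi$ simultaneously.

**Lemma 14.** Let $\mathcal N$ be a set of rules and let $p\ge2^{-k}$. Suppose each tuple in $\mathcal N^{k+1}$ is assigned an event on $\xi$ of probability at most $p^k$. With probability at least $1-2^{-k}$, the following holds for all $g>0$: if at least $g^{k+1}$ of these events occur, then $|\mathcal N|\ge g/(4p)$.

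*Proof.* By Markov's inequality, with the stated probability at most $|\mathcal N|^{k+1}(2p)^k$ events occur. Take $(k+1)$th roots and use $(2p)^{1/(k+1)}\ge1/2$. ∎

Put $\lambda=\lceil1+2\log M/\log K\rceil$. Let $\kappa_A=K$ if $A\ge B$, and $\kappa_A=1$ otherwise.

**Lemma 15.** Every tame spiral has at least $NK^2/B^{O(1)}$ live spread rules or, for some class $(A,\Lambda)$, at least
$$\frac{M\Lambda K\kappa_A}{A^2B^{O(\lambda)}}$$
live skew rules of that class.

*Proof.* The proof invokes Lemma 14 for sets from a list of length $N^{O(1)}$. There is one set for the spread rules, and one for each class, each rule and each stage of an induction. These sets and their events depend only on $\Pi$ and $\Gamma$. Since $2^{-k}=N^{-\omega(1)}$, we can fix $\xi$ of total cost $C$ such that the conclusion of Lemma 14 holds for the whole list. Fix a derivation of $\pi(\Gamma,\xi)$ and apply Lemma 13.

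**Spread nodes.** Suppose (b) holds, and let $\mathcal N$ be the set of live spread rules. To a tuple of rules $X_i\to Y_iZ_i$ with disjoint sets $I(X_i)$, assign the event that all $Y_i$ and $Z_i$ have slack in $[0,\varepsilon P]$. Here and below, all other tuples get the empty event.

Lemma 8, with $u_i=P/B^{17}$ and $w_i=\varepsilon P$, allows $p=\varepsilon^2B^{36}$. The $N$ nodes from (b) make at least $(N/2)^{k+1}$ events occur. Hence $|\mathcal N|\ge NK^2/(8B^{36})$.

**Runs and windows.** From now on, suppose (a) holds. Some class $(A,\Lambda)$ has at least $M/(2AB^2(1+\log M)^2)$ skew nodes. Mark these nodes. By the definition of skew, $\Lambda\ge B^6A/2$.

A marked node has size more than $\Lambda$. So the light child of a marked node contains no marked node, and its heavy child cannot contain two unrelated ones. The marked nodes thus form at most $M/\Lambda$ ancestor chains with unrelated top nodes. We call these chains *runs*. The *position* of a marked node is the size $\ell\in[\Lambda,2\Lambda)$ of its heavy child. Positions in one run differ by at least $A$.

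For each power of two $\tau\in[A,\Lambda]$, divide $[\Lambda,2\Lambda)$ into intervals of length $\tau$. The nodes of one run with positions in one such interval form a *$\tau$-window*. There are at most $M/\tau$ such windows, each with at most $\tau/A$ nodes. The *loss* of a window is the largest difference between the slacks of the heavy children of its nodes. Slack is monotone along a run, so by (1) the losses of all $\tau$-windows sum to at most $\varepsilon M$.

We now remove

- all marked nodes whose light child has slack more than $\varepsilon B^3A$;
- for every $\tau$, all nodes in $\tau$-windows of loss more than $\varepsilon B^3\tau$;
- repeatedly, the nodes of any $\tau$-window in which fewer than $\tau/(B^3A)$ nodes remain.

The first item removes at most $M/(B^3A)$ nodes, by (1). Each of the other two removes at most that many for each $\tau$. Since $\log^3M=o(B)$, at least $M/(B^3A)$ nodes survive. They lie in at least $M/(B^3\Lambda)$ runs. Every $\tau$-window containing a survivor has loss at most $\varepsilon B^3\tau$ and contains at least $\tau/(B^3A)$ survivors.

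Let $\mathcal R$ be the set of all live skew rules of class $(A,\Lambda)$. For rules $\rho,\rho'\in\mathcal R$ with heavy symbols $Y,Y'$, define the pseudometric
$$d(\rho,\rho')=|I(Y)\triangle I(Y')|+|\mu(Y)-\mu(Y')|.$$
It does not depend on $\xi$, and $|\mathrm{sl}(Y)-\mathrm{sl}(Y')|\le d(\rho,\rho')$. The rules of two survivors in one $\tau$-window have distance at most $2\tau+\varepsilon B^3\tau\le3\tau$.

Call a rule *$(\delta,\nu)$-rich* if at least $\nu$ rules of $\mathcal R$ lie within distance $\delta$ of it. We show by induction that the rules of all survivors are rich at growing radii.

**First stage.** We claim that they are $(\delta_0,\nu_0)$-rich, where
$$\delta_0=4B^5A,\qquad \nu_0=K\kappa_A/B^{13}.$$
For $\rho\in\mathcal R$, let $\mathcal N$ be the ball of radius $\delta_0$ around $\rho$. Consider a tuple of rules $X_i\to Y_iZ_i$, $0\le i\le k$, from $\mathcal N$ in which each $I(Y_i)$ with $i\ge1$ contains $I(X_{i-1})$ and at least $BA$ further slots. Assign to it the event
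$$0\le\mathrm{sl}(Y_i)-\mathrm{sl}(X_{i-1})\le\varepsilon B^8A,\qquad0\le\mathrm{sl}(Z_i)\le\varepsilon B^3A\qquad(1\le i\le k).$$
These conditions constrain the costs of the disjoint sets $I(Y_i)\setminus I(X_{i-1})$ and $I(Z_i)$. In Lemma 8, each condition of the first kind contributes a factor $\varepsilon B^8$. If $A\ge B$, each condition of the second kind contributes $\varepsilon B^4$. So we may take $p=B^{12}/(K\kappa_A)$.

If $\rho$ is the rule of a survivor, then its $B^5A$-window contains at least $B^2$ survivors, all with rules in $\mathcal N$. Taking every $(B+1)$th of them gives a tuple whose event occurs. Lemma 14 with $g=1$ gives $|\mathcal N|\ge\nu_0$.

**Later stages.** Suppose the rules of all survivors are $(\delta,\nu)$-rich, where $\delta\ge A$ is a power of two and $B^5\delta\le\Lambda/8$. Put
$$\tau=\min\{\Lambda/8,\ K\delta/B^3\},\qquad g=\tau/(B^4\delta).$$
Then $g\ge B$, and a $\tau$-window containing a survivor has loss at most $\delta$. We claim that the rules of all survivors are
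$$\big(4\tau,\ \nu\,(4\tau/\delta)^2/B^{10}\big)\text{-rich}.\tag{2}$$

For $\rho\in\mathcal R$, fix a maximal set $\mathcal N$ of $(\delta,\nu)$-rich rules that lie within distance $3\tau$ of $\rho$ and have pairwise distances more than $2\delta$. Their balls of radius $\delta$ are disjoint, so $\rho$ is $(4\tau,\nu|\mathcal N|)$-rich.

A *witness* for a tuple $(\eta_0,\dots,\eta_k)\in\mathcal N^{k+1}$ is a sequence $\rho_0,\dots,\rho_k\in\mathcal R$ with $d(\rho_i,\eta_i)\le2\delta$, whose heavy slot sets are nested and grow by at least $g\delta$ slots each time. If the tuple has a witness, fix one independently of $\xi$. Assign to the tuple the event that the slacks of consecutive heavy symbols in this witness differ by at most $9\delta$. Lemma 8, with $u_i=g\delta$ and $w_i=\delta$, allows $p=B/g$.

Now let $\rho$ be the rule of a survivor. From the survivors in its $\tau$-window, we can greedily select at least $\tau/(5B^3\delta)\ge(2k+1)g$ whose positions differ pairwise by more than $4\delta$. By maximality, each has a representative in $\mathcal N$ within distance $2\delta$. These representatives are distinct.

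Arrange $(2k+1)g$ selected nodes, in order of position, into $2k+1$ groups of $g$ nodes. Choosing one node from each odd-numbered group gives $g^{k+1}$ different tuples of representatives. Each of these tuples has a witness, namely the rules of the chosen nodes. The fixed witness is termwise within distance $4\delta$ of these rules, so its consecutive slacks differ by at most $\delta+8\delta$. Thus all $g^{k+1}$ events occur. Lemma 14 gives
$$|\mathcal N|\ge g^2/(4B)\ge(4\tau/\delta)^2/B^{10},$$
which proves (2).

**The total count.** Apply (2) as long as $B^5\delta\le\Lambda/8$. Every application except possibly the last multiplies the radius by at least $K/B^3\ge\sqrt K$. So there are at most $\lambda$ applications. At the end,
$$\frac{\Lambda}{8B^5}<\delta\le\frac\Lambda2,\qquad \nu\ge\frac{\nu_0(\delta/\delta_0)^2}{B^{10\lambda}}\ge\frac{\Lambda^2K\kappa_A}{A^2B^{O(\lambda)}}.$$
Nodes in different runs have disjoint heavy slot sets, so their rules have distance at least $2\Lambda$. Choose one survivor from each of at least $M/(B^3\Lambda)$ runs. The balls of radius $\delta$ around their rules are disjoint, and hence $|\mathcal R|\ge\nu M/(B^3\Lambda)$. ∎

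### 3.4 Main Results

**Theorem 16.** Fix $\gamma\ge1$. Let $n$ be sufficiently large, and let $n^{-\gamma}\le\varepsilon\le(\log n)^{-41}$. There are a simple planar graph with at most $n$ vertices, nonnegative integer costs and a budget $C$ such that every traceable $(C,\varepsilon)$-test has size at least
$$\min\Big\{\frac{n^2}{\varepsilon},\ \frac{n^{3/2}}{\varepsilon^2}\Big\}\cdot(\log n)^{-O\left(1+\frac{\log n}{\log(1/\varepsilon)}\right)}.$$
This holds both for directed and for undirected graphs.

*Proof.* Let $N$ and $K$ be the largest powers of two with $N\le\sqrt n/\log n$ and $K\le1/\varepsilon$. They satisfy the conditions of Section 3.1, and every $(C,\varepsilon)$-test is a $(C,1/K)$-test.

There are $O(\log^2M)$ classes. By Lemmas 10 and 15, there is one fixed alternative of Lemma 15, with one fixed class in the skew case, such that with probability at least $1/B$ the spiral is tame and this alternative holds. We compare the resulting expected number of rules with the upper bound from Lemma 12.

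For spread rules, this gives
$$|\Pi|\ge\frac{NK^2P^2}{B^{O(1)}}\ge\frac{N^3K^2}{B^{O(1)}}.$$
For skew rules of class $(A,\Lambda)$, it gives
$$|\Pi|\ge\frac{M\Lambda K\kappa_A}{A^2B^{O(\lambda)}}\cdot\frac{AP^2}{\Lambda}=\frac{MP^2K\kappa_A}{A\,B^{O(\lambda)}}.$$
If $A<B$, this is at least $N^4K/B^{O(\lambda)}$. Otherwise $\kappa_A=K$, and since $A\le P$ it is at least $N^3K^2/B^{O(\lambda)}$. In all cases,
$$|\Pi|\ge\min\{N^4K,\,N^3K^2\}/B^{O(\lambda)},$$
which is the stated bound.

Finally, multiply the costs and the budget by $2^q$, and subdivide every edge, putting its cost on the first half. The result is simple and planar, and it has $O(hN^2)\le n$ vertices. Erasing the second halves from a traceable test for this graph leaves a traceable test for the original one. Indeed, both halves of an edge occur with the same parity in every yield. The test inequalities follow by giving second halves resource value 1, giving first halves value $z\,r(e)$, and letting $z\to\infty$. So the bound carries over. ∎

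**Corollary 17.** Fix $\gamma\ge1$. For $n^{-\gamma}\le\varepsilon\le n^{-1/\gamma}$, the worst-case size of a smallest traceable $(C,\varepsilon)$-test on planar graphs with at most $n$ vertices is $\min\{n^2/\varepsilon,\ n^{3/2}/\varepsilon^2\}$, up to polylogarithmic factors. The same holds up to a factor $n^{o(1)}$ for $n^{-\gamma}\le\varepsilon\le(\log n)^{-\omega(1)}$.

*Proof.* Combine Lemma 5 for $m=O(n)$ with Theorems 6 and 16. ∎

## 4 Conclusions

For $\varepsilon=n^{-\alpha}$ with fixed $\alpha>0$, the optimal size of traceable tests on planar graphs has exponent $\min\{2+\alpha,\ 3/2+2\alpha\}$. Separators shorten the table of the scaling scheme when $\alpha<1/2$. From $\alpha=1/2$ on, no traceable program saves a polynomial factor in the worst case, even if its cyclic dependencies are resolved at no extra charge.

Two questions remain. Our lower bound does not cover constant $\varepsilon$, because each stage of the induction loses a polylogarithmic factor. It also does not cover programs that are not traceable. Such a program could use one state for subpaths with different endpoints and rely on the intersections forced by planarity. We do not know whether this can reduce the size.
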